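\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{\it Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\em Proof}\quad}
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{\Large\bf Reduction of Directionally Differentiable Constraints\\ without a Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract}\quad
The generalized reduced Jacobian (GRJ) method of El Maghri and Elboulqe eliminates smooth equality constraints from a multicriteria program by choosing a basis and applying the implicit function theorem. For Lipschitz constraints, the natural hypothesis is that every matrix of Clarke's generalized Jacobian has full row rank, and then a basis may not exist. We prove that elimination is still possible whenever the constraints are also directionally differentiable, hence for all semismooth constraints: a local homeomorphism makes the constraint map affine. Suppose further that the rank condition holds, at every feasible point, for the variables lying strictly between their bounds. Then a homeomorphism of the box, arbitrarily close to the identity, carries the feasible set of the mollified constraints onto the original one. Moreover, for Lipschitz and directionally differentiable criteria, the feasible sublevel sets change their homeomorphism type only at Pareto KKT levels. The change of variables cannot in general be Lipschitz. We construct a strongly semismooth map from $\R^8$ to $\R^6$, smooth except at one point and satisfying the rank condition, whose zero set is a surface of infinite area near that point.\\[.3cm]
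{\bf Keywords}\quad Multicriteria optimization. Reduced Jacobian method. Implicit function theorem. Semismooth constraints. Generalized Jacobian. Pareto KKT-stationarity.}

\section{Introduction}

In a multicriteria optimization problem (MOP), conflicting criteria are compared over a feasible set which is usually given by equations and bounds. The equations often come from a model of a physical or economic system. They need not be differentiable, since such models involve maxima, norms, projections and complementarity conditions. One would nevertheless like to solve them for some of the unknowns, and to optimize over the remaining degrees of freedom.

\smallskip

For smooth equations, this is the reduction strategy of Abadie and Carpentier \cite{aba}. El Maghri and Elboulqe introduced a reduced Jacobian method for linearly constrained MOPs \cite{el1}, and recently combined it with that strategy in their generalized reduced Jacobian (GRJ) method \cite{el2}. Their construction starts from the fact that a matrix of full row rank has an invertible block, called a basis. For a Lipschitz map $G:\R^n\to\R^m$, the Jacobian is replaced by Clarke's convex set of matrices $\partial G(x)$, and this first step fails. All these matrices may have rank $m$ without being invertible on any common $m$-dimensional subspace, as shown by Izmailov \cite{izm} and by Bartl and Fabian \cite{bar}. Does the rank condition alone still allow the constraints to be eliminated?

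\smallskip

Clarke's inverse and implicit function theorems \cite{cl1,cl2} apply when a common subspace exists; see also Denkowski's discussion \cite{den} of a Lipschitz implicit function theorem used by Yomdin. Without such a subspace, the map is known to be open \cite{pou} and to have submersive smooth approximations \cite{kon}. Arutyunov, Izmailov and Zhukovskiy \cite{aru} proved that it has a continuous local right inverse. This selects one point in each level set, but does not describe the level sets. For complementarity constraints, Jongen, R\"uckmann and Shikhman \cite{jon,shi} obtained a manifold structure and topological stability by assuming a common subspace, and showed that the assumption follows from the rank condition in some special cases.

\smallskip

In this paper, we answer the question affirmatively for every Lipschitz map that is directionally differentiable. This class contains the semismooth maps \cite{mif,qi}, and no finiteness or stratification hypothesis is made. Under the rank condition, such a map becomes affine after a local homeomorphic change of variables (Theorem~\ref{main}). At nondegenerate points, this gives the reduction of \cite{el2} with the bounds retained (Corollary~\ref{local}). When all feasible points are nondegenerate, the feasible set is homeomorphic to that of the mollified constraints (Theorem~\ref{global}). If the criteria are also Lipschitz and directionally differentiable, the topology of their feasible sublevel sets can change only at Pareto KKT levels (Theorem~\ref{levels}). The last two results extend stability theorems known for smooth data \cite{gud}. Finally, we show that the change of variables cannot always be Lipschitz, even for strongly semismooth constraints (Theorem~\ref{example}).

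\smallskip

The proof deforms the map along a segment, as in Moser's path method \cite{mos}, and splits the deformation into local pieces, as in \cite{edw}. No vector field is available to integrate. Instead, we show that a map can be straightened across a closed set on which it is nearly affine, provided that it and its deformations can be straightened off that set. A Baire category argument then shows that no exceptional point remains. The results are structural: we give no procedure for computing the change of variables, and the reduced criteria are only shown to be continuous. No claim is made about Lipschitz maps without directional derivatives.

\section{Nondegeneracy and Pareto stationarity}

We consider the problem
$$
\text{(MOP)}\qquad {\rm Min}\ F(x)\quad\text{subject to}\quad G(x)=0,\;\; a\le x\le b,
$$
where $a<b$, $F=(f_1,\ldots,f_r):\R^n\to\R^r$ and $G:\R^n\to\R^m$. Vector inequalities are componentwise. We denote the box by $Q$ and the feasible set by $S$. Whenever (MOP) is discussed, $F$ and $G$ are assumed to be Lipschitz on $\R^n$ and directionally differentiable on a neighbourhood of $Q$. Locally Lipschitz data can be made globally Lipschitz by a modification away from $Q$.

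\medskip

Recall that $g$ is {\em directionally differentiable} at $x$ if $g'(x;u)=\lim_{t\downarrow0}(g(x+tu)-g(x))/t$ exists for every $u$. When $g$ is Lipschitz, the limit is locally uniform in $u$, so that
\begin{equation}\label{bd}
g(x+u)=g(x)+g'(x;u)+o(\|u\|).
\end{equation}
Among locally Lipschitz maps, this property is preserved by sums, products, finite maxima and composition. The generalized Jacobian $\partial g(x)$ is the convex hull of all limits of Jacobians $Jg(x^k)$ with $x^k\to x$. It is compact and upper semicontinuous in $x$; see \cite{cl2} for this and for the calculus rules used below.

For $x\in\R^n$, let $I(x)=\{i:\ x_i=a_i\text{ or }x_i=b_i\}$.

\begin{defi}\em
A Lipschitz map $g:\R^n\to\R^m$ is said to be
\begin{enumerate}[(a)]
\item {\em regular} at $x$, if every $A\in\partial g(x)$ has rank $m$;
\item {\em nondegenerate} at $x$, if for every $A\in\partial g(x)$ the columns of $A$ with indices outside $I(x)$ have rank $m$.
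\end{enumerate}
The set $S$ is called nondegenerate if $G$ is nondegenerate at each point of $S$.
\end{defi}

\begin{rem}\em
For $C^1$ maps, (b) is the nondegeneracy condition of \cite{el2}. In general, it means that $y\mapsto(g(y),y_{I(x)})$ is regular at $x$. Both conditions are open in $x$, because $\partial g$ is upper semicontinuous and $I(y)\subseteq I(x)$ for $y$ near $x$. If $g$ is regular at $x$, a small closed neighbourhood of $\partial g(x)$ is a compact convex set of matrices of rank $m$ that contains $\partial g(y)$ for all $y$ near $x$.
\end{rem}

\begin{defi}\em
A point $x\in S$ is {\em Pareto KKT-stationary}, with weight $\lambda\in\R^r_+\setminus\{0\}$, if there exist $u\in\R^m$ and $v,w\in\R^n_+$ such that
$$
0\in\sum_{j=1}^r\lambda_j\partial f_j(x)+\partial G(x)^Tu-v+w,\qquad v\cdot(x-a)=w\cdot(b-x)=0.
$$
A vector $y\in\R^r$ is a {\em Pareto KKT level} if $F(x)\le y$ and $\lambda\cdot(y-F(x))=0$ for some such pair $(x,\lambda)$.
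\end{defi}

Norms are Euclidean or the associated operator norms, and $D(x,R)$ is an open ball. For an $m\times n$ matrix, put $\sigma(A)=\min_{\|u\|=1}\|A^Tu\|$. We write $\Lip(g;E)$ for the Lipschitz constant of $g$ on $E$, omit $E$ when it is $\R^n$, and put $\lip(g;x)=\lim_{R\downarrow0}\Lip(g;D(x,R))$.

\medskip

We shall twice need the following cutoff. Let $H$ be Lipschitz with $H(x)=0$, and let $R,\varepsilon>0$. Choose $c>0$ with $c\Lip(H)\le\varepsilon$, and set
$$
\chi(y)=\min\big\{1,\max\{0,c\log(R/\|y-x\|)\}\big\}.
$$
Then $\chi$ is Lipschitz, equals $1$ near $x$, and vanishes outside $D(x,R)$. Since $\lip(\chi;y)\le c/\|y-x\|$ for $y\ne x$, we have
\begin{equation}\label{cut}
\lip\big((\chi-\chi(y))H;\,y\big)\le\lip(\chi;y)\,\|H(y)\|\le\varepsilon\qquad(\forall y\in\R^n).
\end{equation}

\section{Changes of variables}

In this section, $g,g',h,h'$ and $e$ denote Lipschitz maps from $\R^n$ to $\R^m$. For an open set $W$, we write $g\sim_Wg'$ if $g'=g\circ\Psi$ for a homeomorphism $\Psi$ of $\R^n$ which is the identity outside $W$. Such a homeomorphism maps $W$ onto itself, and $\sim_W$ is an equivalence relation.

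\begin{defi}\em
The map $g$ is {\em stable} at $x$ if, for every open neighbourhood $W$ of $x$, there exist $\varepsilon>0$ and an open neighbourhood $W'\subseteq W$ of $x$ such that
$$
\Lip(h)\le\varepsilon,\quad \Lip(h')\le\varepsilon,\quad h=h'\text{ outside }W'\quad\Longrightarrow\quad g+h\sim_Wg+h'.
$$
\end{defi}

All the homeomorphisms of this paper are built from the following elementary ones.

\begin{lem}\label{flatmap}
Let $W$ be an open ball and $A$ an $m\times n$ matrix. If $g=g'$ outside $W$, and both $\Lip(g-A;W)$ and $\Lip(g'-A;W)$ are less than $\sigma(A)$, then $g\sim_Wg'$.
\end{lem}

\pf Let $\pi$ be the projection onto $\overline W$, and let $A^+=A^T(AA^T)^{-1}$, so that $\|A^+\|=1/\sigma(A)$. Put
$$
\Phi={\rm id}+A^+(g-A)\circ\pi,\qquad \Phi'={\rm id}+A^+(g'-A)\circ\pi.
$$
Both maps differ from the identity by a contraction, so they are homeomorphisms of $\R^n$. They agree outside $W$, and $A\Phi=g$, $A\Phi'=g'$ on $W$. Hence $\Psi=\Phi^{-1}\circ\Phi'$ is the identity outside $W$, and $g\circ\Psi=g'$. \epf

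\begin{lem}\label{segment}
Let $h$ have compact support $K$ in an open set $\Omega$. If $g+th$ is stable at each point of $K$ for every $t\in[0,1]$, then $g\sim_\Omega g+h$.
\end{lem}

\pf Fix $t$, and apply the definition of stability to $g+th$ at each point of $K$, with $W=\Omega$. Finitely many of the resulting sets $W'_1,\ldots,W'_p$ cover $K$. Let $\varepsilon$ be the least of their constants. Choose smooth functions $\eta_l$ with compact support in $W'_l$ and $\sum_l\eta_l=1$ on $K$, and put
$$
h_0=0,\qquad h_l=\tau(\eta_1+\cdots+\eta_l)h\quad(l=1,\ldots,p).
$$
For $|\tau|$ small, every $h_l$ is $\varepsilon$-Lipschitz. Since $h_l=h_{l-1}$ outside $W'_l$, we get $g+th+h_{l-1}\sim_\Omega g+th+h_l$. As $h_p=\tau h$, the equivalence class of $g+th$ is locally constant in $t$. It is therefore constant on $[0,1]$. \epf

The next lemma requires no stability on the set where the deformation vanishes.

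\begin{lem}\label{across}
Let $\Gamma\subseteq\R^n$ be closed and nonempty, and let $h=0$ on $\Gamma$. Suppose that there is $\varepsilon>0$ such that $g+th+e$ is stable at each point outside $\Gamma$, whenever $t\in[0,1]$ and $\Lip(e)\le\varepsilon$. Then $g+h=g\circ\Psi$ for a homeomorphism $\Psi$ of $\R^n$ which is the identity on $\Gamma$. Moreover, for some $C\ge1$,
\begin{equation}\label{calm}
C^{-1}\|x-\bar x\|\le\|\Psi(x)-\bar x\|\le C\|x-\bar x\|\qquad(\forall x\in\R^n,\ \forall\bar x\in\Gamma).
\end{equation}
\end{lem}

\pf We use a Whitney partition of unity on $\R^n\setminus\Gamma$ (see \cite[Chapter VI]{ste}). It consists of functions $\eta_i\ge0$ with compact support in balls $D_i=D(p_i,r_i)$, where
$$
r_i=\tfrac14\dist(p_i,\Gamma),\qquad \Lip(\eta_i)\le C_0/r_i.
$$
The balls are locally finite in $\R^n\setminus\Gamma$, and they split into finitely many families $\mathcal F_1,\ldots,\mathcal F_M$, each made of pairwise disjoint balls.

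Since $h$ vanishes on $\Gamma$, we have $\|h\|\le5r_i\Lip(h)$ on $D_i$. Thus each $\eta_ih$ is Lipschitz with constant $C_1=(1+5C_0)\Lip(h)$. By disjointness, so is each $h^c=\sum_{D_i\in\mathcal F_c}\eta_ih$. Note that $h=h^1+\cdots+h^M$.

Choose an integer $N\ge1$ with $MC_1/N\le\varepsilon$. For $t\in\{0,1/N,\ldots,(N-1)/N\}$, put
$$
g_c=g+th+\frac1N(h^1+\cdots+h^c)\qquad(c=0,\ldots,M).
$$
Let $D_i\in\mathcal F_c$. Every map $g_{c-1}+s\eta_ih/N$ with $s\in[0,1]$ has the form $g+th+e$ with $\Lip(e)\le\varepsilon$. By Lemma~\ref{segment}, there is a homeomorphism $\Psi_i$, equal to the identity outside $D_i$, such that $g_{c-1}\circ\Psi_i=g_{c-1}+\eta_ih/N$.

Define $\Phi=\Psi_i$ on each $D_i\in\mathcal F_c$, and $\Phi={\rm id}$ elsewhere. This is a bijection with $g_{c-1}\circ\Phi=g_c$. By local finiteness, $\Phi$ and $\Phi^{-1}$ are continuous outside $\Gamma$. Since $\dist(x,\Gamma)\ge3r_i$ on $D_i$, we also have
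$$
\|\Phi^{\pm1}(x)-x\|\le\tfrac23\dist(x,\Gamma)\qquad(\forall x\in\R^n),
$$
which gives continuity on $\Gamma$. Composing the $MN$ homeomorphisms obtained in this way leads from $g$ to $g+h$. It also gives (\ref{calm}) with $C=(5/3)^{MN}$. \epf

\section{The reduction theorem and its proof}

\subsection{The theorem}

\begin{thm}\label{main}
Let $G:\R^n\to\R^m$ be Lipschitz, directionally differentiable on a neighbourhood of $\bar x$, and regular at $\bar x$. Then,
\begin{enumerate}[(i)]
\item $G$ is stable at $\bar x$;
\item for every $A\in\partial G(\bar x)$, there is a homeomorphism $\Psi$ of $\R^n$ such that
\begin{equation}\label{normal}
G(\Psi(x))=G(\bar x)+A(x-\bar x)
\end{equation}
for all $x$ near $\bar x$, and $C^{-1}\|x-\bar x\|\le\|\Psi(x)-\bar x\|\le C\|x-\bar x\|$ for some $C\ge1$;
\item if $G$ is directionally differentiable on $\R^n$, and all the sets $\partial G(x)$ lie in one compact convex set of matrices of rank $m$, then $\Psi$ can be chosen so that (\ref{normal}) holds on $\R^n$.
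\end{enumerate}
\end{thm}

In particular, near $\bar x$, the level sets of $G$ are topological manifolds of dimension $n-m$, and one chart straightens all of them.

\subsection{Proof of the theorem}

Fix an open set $U$ on which $G$ is directionally differentiable, and a compact convex set $\M$ of matrices of rank $m$ containing $\partial G(x)$ for all $x\in U$. Put
$$
\delta=\tfrac12\min_{A\in\M}\sigma(A)>0.
$$
A set $E\subseteq U$ will be called {\em flat} if $\Lip(G-A;E)\le\delta$ for some $A\in\M$. Directional differentiability is used only in the following lemma. Its proof is in the spirit of the Federer--Almgren stratification by symmetries of tangent maps (see \cite{whi}).

\begin{lem}\label{pieces}
The set $U$ is a countable union of flat sets.
\end{lem}

\pf For $x\in U$, the map $T_x=G'(x;\cdot)$ is continuous and positively homogeneous. Consider one of these maps, $T=T_x$. Let $\rho$ be a smooth probability density with compact support, and put $A_T=J(T*\rho)(0)$. The maps $u\mapsto(G(x+tu)-G(x))/t$ converge locally uniformly to $T$ as $t\downarrow0$. On any fixed ball, their Jacobians lie almost everywhere in $\M$ for small $t$. Convolving with $\rho$ and passing to the limit gives $A_T\in\M$.

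Suppose that $T(u+w)=T(u)+T(w)$ for all $u$. By homogeneity, the same holds with $tw$ in place of $w$, for $t>0$. Hence $(T*\rho)(tw)=(T*\rho)(0)+tT(w)$, and so $A_Tw=T(w)$. By compactness of the unit sphere, there is therefore $\eta=\eta_T\in\left]0,1\right]$ such that, for every unit vector $w$,
\begin{equation}\label{sym}
\sup_{\|u\|\le1/\eta}\|T(u+w)-T(u)-T(w)\|\le\eta\quad\Longrightarrow\quad\|T(w)-A_Tw\|\le\delta/2.
\end{equation}
Put $\kappa=\kappa_T=\min\{\eta^2/8,\delta/4\}$.

The family $\{T_x:x\in U\}$ is separable for the uniform distance on the unit sphere. It is thus covered by countably many open balls, each centred at a member $T$ and of radius $\kappa_T$. For these centres and for integers $j\ge1$, let
$$
E_{T,j}=\big\{x\in U:\ \|G(x+u)-G(x)-T(u)\|\le2\kappa_T\|u\|\ \text{ for }\|u\|\le1/j\big\}.
$$
By (\ref{bd}), these sets cover $U$. Split each $E_{T,j}$ into countably many sets of diameter at most $\eta_T/(2j)$.

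Let $x$ and $y=x+tw$ belong to one of these sets, with $t>0$ and $\|w\|=1$, and let $\|u\|\le1/\eta$. We apply the defining inequality of $E_{T,j}$ to the three differences in
$$
G(x+t(w+u))-G(x)=\big[G(y+tu)-G(y)\big]+\big[G(y)-G(x)\big].
$$
This gives $\|T(u+w)-T(u)-T(w)\|\le4\kappa(1+1/\eta)\le\eta$. By (\ref{sym}),
$$
\|G(y)-G(x)-A_T(y-x)\|\le(2\kappa+\delta/2)t\le\delta\|y-x\|.
$$
So each of these sets is flat. \epf

It is not enough to study $G$ alone, because the proof deforms it. We say that a Lipschitz map $g:\R^n\to\R^m$ is {\em admissible} at $x\in U$ if, for some $\theta\in[0,1]$ and $A\in\M$,
\begin{equation}\label{adm}
\lip\big(g-\theta G-(1-\theta)A;\,x\big)<(2-\theta)\delta.
\end{equation}
The tolerance in (\ref{adm}) grows as $\theta$ decreases. This is what allows $G$ to be replaced by a nearly affine map without leaving the class.

\begin{prop}\label{stable}
A map which is admissible at a point of $U$ is stable at that point.
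\end{prop}

\pf Call $x\in U$ {\em good} if every map admissible at $x$ is stable at $x$. Let $Z$ be the closure, in $U$, of the set of points that are not good, and suppose that $Z\neq\emptyset$.

The closure in $U$ of a flat set is flat, and $Z$ is locally compact. By Lemma~\ref{pieces} and Baire's theorem, there are an open ball $D_0\subseteq U$ meeting $Z$ and a matrix $A_0\in\M$ such that $\Lip(G-A_0;Z\cap D_0)\le\delta$. By Kirszbraun's theorem, this restriction of $G-A_0$ has a $\delta$-Lipschitz extension $e_0$ to $\R^n$. Then
$$
H=A_0+e_0-G
$$
is Lipschitz and vanishes on $Z\cap D_0$.

We shall show that every $x\in Z\cap D_0$ is good. Let $g$ be admissible at $x$, with $\theta$ and $A$ as in (\ref{adm}), and let $W$ be an open neighbourhood of $x$. Put $e_1=g-\theta G-(1-\theta)A$. Choose $\varepsilon>0$ and a ball $D=D(x,R)\subseteq W\cap D_0$ such that
$$
\Lip(e_1;D)\le(2-\theta)\delta-4\varepsilon.
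$$
Take the cutoff $\chi$ of (\ref{cut}) for $H$, $x$, $R$ and $\varepsilon$. Let $W'\subseteq D$ be an open ball centred at $x$ on which $\chi=1$.

We first claim that
\begin{equation}\label{flatten}
g+h\ \sim_D\ g+h+\theta\chi H\qquad\text{whenever }\Lip(h)\le\varepsilon.
\end{equation}
The map $\theta\chi H$ vanishes on the closed set $\Gamma=(Z\cap D)\cup(\R^n\setminus D)$. Let $y\notin\Gamma$, $t\in[0,1]$ and $\Lip(e)\le\varepsilon$. Put $\mu=t\chi(y)$ and $\theta'=\theta(1-\mu)$. By convexity of $\M$, we have $(1-\theta)A+\theta\mu A_0=(1-\theta')A'$ for some $A'\in\M$. Hence
$$
g+h+t\theta\chi H+e-\theta'G-(1-\theta')A'=e_1+\theta\mu e_0+h+e+t\theta(\chi-\chi(y))H.
$$
By (\ref{cut}), the local Lipschitz constant at $y$ of the right-hand side is at most
$$
(2-\theta)\delta-4\varepsilon+\theta\mu\delta+3\varepsilon=(2-\theta')\delta-\varepsilon.
$$
So $g+h+t\theta\chi H+e$ is admissible at $y$. Since $y\in U\setminus Z$ is good, this map is stable at $y$. Lemma~\ref{across} now gives (\ref{flatten}).

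Next, let $h$ and $h'$ be $\varepsilon$-Lipschitz and equal outside $W'$. Put $A''=(1-\theta)A+\theta A_0\in\M$. On $W'$,
$$
g+h+\theta\chi H-A''=e_1+\theta e_0+h,
$$
and the Lipschitz constant of this map on $W'$ is at most $2\delta-3\varepsilon<\sigma(A'')$. The same holds for $h'$. By (\ref{flatten}) and Lemma~\ref{flatmap},
$$
g+h\ \sim_D\ g+h+\theta\chi H\ \sim_{W'}\ g+h'+\theta\chi H\ \sim_D\ g+h'.
$$
Thus $g$ is stable at $x$, and $x$ is good.

The points of $D_0\setminus Z$ are good by definition of $Z$. So the open set $D_0$ contains only good points, and it cannot meet $Z$. This contradiction proves the proposition. \epf

\noindent{\em Proof of Theorem~\ref{main}}\quad Choose $U$ and $\M$ as above, with $\bar x\in U$.

(i) The map $G$ is admissible at $\bar x$ with $\theta=1$.

(ii) Put $H=G(\bar x)+A(\cdot-\bar x)-G$ and $\varepsilon=\delta/4$. Take a ball $D=D(\bar x,R)\subseteq U$ and the corresponding cutoff $\chi$. Let $y\in D$, $t\in[0,1]$ and $\Lip(e)\le\varepsilon$. With $\theta=1-t\chi(y)$, inequality (\ref{cut}) gives
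$$
\lip\big(G+t\chi H+e-\theta G-(1-\theta)A;\,y\big)\le2\varepsilon<\delta.
$$
By Proposition~\ref{stable}, $G+t\chi H+e$ is stable at $y$. Lemma~\ref{across}, with $\Gamma=\{\bar x\}\cup(\R^n\setminus D)$, gives $G\circ\Psi=G+\chi H$ together with (\ref{calm}). Since $\chi=1$ near $\bar x$, (\ref{normal}) follows.

(iii) Repeat the proof of (ii) with $U=\R^n$, $\chi\equiv1$ and $\Gamma=\{\bar x\}$. \epf

\begin{rem}\label{rect}\em
Two points of a flat set with the same value of $G$ satisfy $\|A(x-y)\|\le\frac12\sigma(A)\|x-y\|$. Hence, near $\bar x$, each level set is covered by countably many Lipschitz graphs over $(n-m)$-dimensional subspaces, and has Hausdorff dimension $n-m$. Section~\ref{sharp} shows that finitely many such graphs may not suffice.
\end{rem}

\section{GRJ strategy for nonsmooth constraints}

\subsection{Local reduction}

We return to (MOP). The first consequence replaces the implicit function of \cite[Section 3]{el2}.

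\begin{cor}\label{local}
Let $G$ be nondegenerate at $\bar x\in S$. Choose $A\in\partial G(\bar x)$ and a basis $B$ of $A$ disjoint from $I(\bar x)$, and let $N$ be the complement of $B$. There is a homeomorphism $\psi$ from an open neighbourhood of $\bar x_N$ in $\R^{n-m}$ onto a neighbourhood of $\bar x$ in $G^{-1}(0)$ such that $\psi(\bar x_N)=\bar x$ and
$$
\psi_i(x_N)=x_i\quad(\forall i\in I(\bar x)),\qquad\quad \psi(x_N)\in S\iff a_N\le x_N\le b_N.
$$
\end{cor}

\pf Apply Theorem~\ref{main}(ii) to $x\mapsto(G(x),x_{I(\bar x)})$. Near $\bar x$, the resulting $\Psi$ preserves the coordinates in $I(\bar x)$ and satisfies $G(\Psi(x))=A(x-\bar x)$. Put
$$
\psi(x_N)=\Psi\big(\bar x_B-A_B^{-1}A_N(x_N-\bar x_N),\ x_N\big).
$$
For $x_N$ near $\bar x_N$, the coordinates outside $I(\bar x)$ of both $x_N$ and $\psi(x_N)$ lie strictly between their bounds. The assertions follow. \epf

Local efficiency, whether weak, Pareto or proper, depends only on the values of $F$ on feasible neighbourhoods. So $\psi$ identifies the locally efficient points of (MOP) near $\bar x$ with those of $F\circ\psi$ under the bounds $a_N\le x_N\le b_N$. Unlike in the smooth case, the parameters indexed by $N\setminus I(\bar x)$ need not be coordinates of the point $\psi(x_N)$.

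\subsection{Global reduction}

A homeomorphism of $\R^n$ will be called a {\em box homeomorphism} if it preserves the signs of $x_i-a_i$ and $b_i-x_i$ for all $i$. These homeomorphisms form a group, and they map $Q$ and each of its faces onto themselves.

\begin{prop}\label{box}
Let $g,h:\R^n\to\R^m$ be Lipschitz, and directionally differentiable on an open set $\Omega$. Suppose that $h$ has compact support in $\Omega$, and that $g+th$ is nondegenerate on this support for every $t\in[0,1]$. Then $g+h=g\circ\Psi$ for a box homeomorphism $\Psi$ equal to the identity outside $\Omega$.
\end{prop}

\pf Fix $t$ and a point $x$ of the support. Let $W\subseteq\Omega$ be a ball centred at $x$ which meets only those bounding hyperplanes of $Q$ that contain $x$. By Theorem~\ref{main}(i), the map $y\mapsto\big((g+th)(y),y_{I(x)}\big)$ is stable at $x$. We use this with the neighbourhood $W$, and with perturbations whose last $|I(x)|$ components are zero. The homeomorphisms obtained preserve the coordinates in $I(x)$ and are the identity outside $W$. They are therefore box homeomorphisms. The proof of Lemma~\ref{segment} now applies within this group. \epf

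Let $G_\varepsilon$ be the convolution of $G$ with a smooth probability density supported in $D(0,\varepsilon)$, and let $S_\varepsilon=Q\cap G_\varepsilon^{-1}(0)$.

\begin{thm}\label{global}
Assume that $S$ is nondegenerate. Then,
\begin{enumerate}[(i)]
\item for every $\eta>0$ and all sufficiently small $\varepsilon>0$, the smooth map $G_\varepsilon$ is nondegenerate on $S_\varepsilon$, and there is a box homeomorphism $\Psi$ such that
$$
\Psi(S_\varepsilon)=S,\qquad G\circ\Psi=G_\varepsilon\ \text{ near }S_\varepsilon,\qquad\sup_x\|\Psi(x)-x\|\le\eta;
$$
\item for all sufficiently small $z\in\R^m$, a box homeomorphism maps $Q\cap G^{-1}(z)$ onto $S$.
\end{enumerate}
\end{thm}

\pf If $S$ is empty, both assertions follow from compactness of $Q$. Otherwise, let $K$ be a compact neighbourhood of $S$ on which $G$ is directionally differentiable and nondegenerate. Upper semicontinuity and compactness give $\kappa>0$ with the following property. For each $x\in K$, every matrix within distance $\kappa$ of
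\begin{equation}\label{hull}
{\rm conv}\bigcup_{\|y-x\|\le\kappa}\partial G(y)
\end{equation}
has rank $m$ on the columns outside $I(x)$.

Consider the open cubes of side $2d$ centred at the points of $d\mathbb Z^n$. They split into $2^n$ families of pairwise disjoint cubes. Take a smooth partition of unity with compact supports in these cubes, and keep the finitely many functions $\mu_i$ whose cubes meet $S$. We choose $d$ so that those cubes lie in $K$ and have diameter at most $2^{-n}\eta$. Then $\mu=\sum_i\mu_i$ equals $1$ on an open neighbourhood $O$ of $S$.

(i) Let $\nu=\sum_it_i\mu_i$ with $t_i\in[0,1]$. The generalized Jacobian of $G+\nu(G_\varepsilon-G)$ at $x$ is contained in
$$
(1-\nu(x))\,\partial G(x)+\nu(x)\,JG_\varepsilon(x)+\big(G_\varepsilon(x)-G(x)\big)\nabla\nu(x)^T.
$$
For $\varepsilon\le\kappa$, the sum of the first two terms lies in (\ref{hull}). The last term is $O(\varepsilon)$, uniformly in $x$ and in the $t_i$. Thus, for small $\varepsilon$, all these maps are nondegenerate on $K$.

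Raise the $t_i$ from $0$ to $1$ one at a time, family by family. At each step, apply Proposition~\ref{box} in the corresponding cube. We obtain a box homeomorphism with $G\circ\Psi=G+\mu(G_\varepsilon-G)$. Each family moves a point by at most $2^{-n}\eta$, so $\Psi$ moves it by at most $\eta$.

Finally, $\|G\|$ is bounded away from zero on $Q\setminus O$. For small $\varepsilon$, the zeros in $Q$ of $G\circ\Psi$ and of $G_\varepsilon$ therefore lie in $O$, where the two maps coincide.

(ii) For small $z$, the maps $G-t\mu z$, $t\in[0,1]$, are nondegenerate on $K$. Proposition~\ref{box} gives $G-\mu z=G\circ\Psi$. As in (i), the maps $G-\mu z$ and $G-z$ have the same zeros in $Q$. \epf

A nonempty nondegenerate feasible set is thus homeomorphic to a smooth manifold with corners of dimension $n-m$. After one global change of variables, (MOP) has smooth constraints of the kind treated in \cite{el2}, and continuous criteria $F\circ\Psi$.

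\subsection{Sublevel sets of the criteria}

For $y\in\R^r$, let $S(y)=\{x\in S:\ F(x)\le y\}$. A monotone feasible method started at $x^0$ stays in $S(F(x^0))$.

\begin{thm}\label{levels}
Assume that $S$ is nondegenerate. If $y$ is not a Pareto KKT level, then $S(y')$ is homeomorphic to $S(y)$ for all $y'$ near $y$. Consequently, the homeomorphism type of $S(y)$ is constant along any path that avoids the Pareto KKT levels.
\end{thm}

\pf Put
$$
c(x,y')=\max_{i,j}\{f_j(x)-y'_j,\ a_i-x_i,\ x_i-b_i\},\qquad \widehat G(x,s,y')=\big(G(x),\ c(x,y')+s,\ y'-y\big).
$$
We consider $\widehat G$ on the box $Q^+\times[0,R]\times(y+[-1,1]^r)$. Here $Q^+$ is a box containing $Q$ in its interior, near which $F$ and $G$ are directionally differentiable, and $R>0$ exceeds $-c$ on $Q^+\times(y+[-1,1]^r)$. For $y'$ near $y$, the level set $\widehat G=(0,0,y'-y)$ in this box is a continuous graph over $S(y')$. The only bound that can be active on it is $s=0$. By Theorem~\ref{global}(ii), it suffices to prove that $\widehat G$ is nondegenerate at each of its zeros $(x,s,y)$ in the box.

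Any matrix of $\partial\widehat G(x,s,y)$ has the form
$$
\begin{pmatrix}A&0&0\\ \xi^T&1&-\lambda^T\\ 0&0&{\rm Id}\end{pmatrix},\qquad A\in\partial G(x),\quad \xi\in\sum_j\lambda_j\partial f_j(x)-v+w,
$$
where the entries of $(\lambda,v,w)$ are nonnegative, sum to $1$, and are carried by the terms attaining the maximum in $c$. Suppose that a row vector $(u^T,\tau,\omega^T)$ annihilates all the columns of inactive variables.

If $\tau=0$, then $A^Tu=0$, so $u=0$ and $\omega=0$. If $\tau\ne0$, the variable $s$ must be active. Then $c(x,y)=0$, which gives the three complementarity conditions. Normalizing $\tau=1$, we have $\xi+A^Tu=0$. Since $y$ is not a Pareto KKT level, $\lambda=0$. Hence $A^Tu=v-w$ is supported in $I(x)$, and nondegeneracy gives $u=0$. It follows that $v=w$. This is impossible, because $v$ and $w$ have disjoint supports and are not both zero. \epf

\section{A semismooth example}\label{sharp}

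Recall that a Lipschitz map $g$ is {\em strongly semismooth} if it is directionally differentiable and, at every $x$,
$$
g(x+u)-g(x)-Au=O(\|u\|^2)\qquad\text{as }u\to0,\ A\in\partial g(x+u).
$$
Even for such maps, the homeomorphisms above cannot in general be Lipschitz.

\begin{thm}\label{example}
There is a Lipschitz map $G:\R^8\to\R^6$ with $G(0)=0$ which is differentiable, strongly semismooth and regular everywhere, is $C^\infty$ outside the origin, and whose zero set has infinite two-dimensional Hausdorff measure in every neighbourhood of the origin.
\end{thm}

For this map, no neighbourhood of $0$ in $G^{-1}(0)$ is a Lipschitz image of a bounded subset of $\R^2$. In particular, Clarke's implicit function theorem applies in no system of linear coordinates, whereas Theorem~\ref{main} shows that $G^{-1}(0)$ is a topological surface.

\subsection{Smooth constraints with long level curves}

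Identify $\R^6$ with $\mathbb C^3$, and let
$$
V=\big\{(\zeta_1,\zeta_2,\zeta_3)/\sqrt3:\ |\zeta_1|=|\zeta_2|=|\zeta_3|=1,\ \zeta_1\zeta_2\zeta_3=1\big\}.
$$
This is a compact set of unit vectors with $V\cap(-V)=\emptyset$. For $v\in V$, define
$$
A(v):\R^6\times\R\to\R^6,\qquad A(v)(x,\tau)=x-(v\cdot x)v-\tau v.
$$
We identify $v$ with $(v,0)\in\R^7$, which spans the kernel of $A(v)$.

Every convex combination $\sum_it_iA(v_i)$, with $t_i>0$, has rank $6$. Indeed, suppose that a unit vector $u$ annihilates its columns. The first six columns give $\sum_it_i\big(1-(v_i\cdot u)^2\big)=0$, so each $v_i$ equals $\pm u$. As $V$ contains no antipodal pair, all the $v_i$ are equal, and then $u$ does not annihilate the last column.

We can therefore fix $\kappa>0$ such that the closed $\kappa$-neighbourhood $\M$ of ${\rm conv}\,A(V)$ consists of matrices of rank $6$. Fix also $v_0\in V$, and put $A_0=A(v_0)$.

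\begin{lem}\label{long}
For every $\ell>0$, there is a $C^\infty$ map $h:\R^7\to\R^6$ vanishing outside $D(0,2)$ such that $A_0+Jh\in\M$ everywhere, and the zero set of $A_0+h$ contains disjoint segments in $D(0,1)$ of total length at least $\ell$.
\end{lem}

\pf We use a Koch-type zigzag and the iterated local replacement familiar from convex integration \cite{mul}. Call a compact segment {\em marked} for a map $g$ if its direction is some $v\in V$ and $g(z)=A(v)(z-p)$ on a neighbourhood of it, where $p$ is a point of the segment.

We first claim that there is $q>1$ with the following property. For each $v\in V$, there is a $\kappa$-Lipschitz map $h_v$, vanishing outside $D(0,1)$, such that $A(v)+h_v$ has finitely many disjoint marked segments in $D(0,1)$ of total length at least $2q$.

Fix a small $\alpha\in\left]0,\kappa/9\right]$. Multiplying one complex coordinate of $v$ by $e^{i\alpha}$ and another by $e^{-i\alpha}$ gives six vectors $v_1,\ldots,v_6\in V$ with
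$$
\|v_k-v\|\le\alpha,\qquad v_1+\cdots+v_6=(2+4\cos\alpha)\,v.
$$
Let $\Pi$ be the polygonal line that goes straight from $-v$ to $-v/2$, follows the six vectors $v_k/(2+4\cos\alpha)$ to $v/2$, and goes straight on to $v$. Its length $1+6/(2+4\cos\alpha)$ exceeds $2$. Choose $q>1$ with $2q$ less than this length.

A subarc of $\Pi$ of length $t$ has a chord of length at least $(1-\alpha)t$, whose image under $A(v)$ has norm at most $\alpha t$. So, for $\alpha$ small, $\Pi$ is simple and $A(v)$ is $2\alpha$-Lipschitz on it. Moreover, $A(v)$ vanishes on the two end edges. The six middle edges lie in $D(0,3/4)$, and $\|A(v)z\|\le2\alpha$ on them. Hence the map equal to $-A(v)$ on $\Pi$, and to $0$ outside $D(0,1)$, is $8\alpha$-Lipschitz.

Choose a compact segment in the interior of each of the eight edges, with total length at least $2q$. On a thin tube around such a segment, of direction $v'$ and through $p$, put
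$$
h_v(z)=A(v')(z-p)-A(v)z,
$$
and put $h_v=0$ outside $D(0,1)$. On each tube, $h_v$ is affine with slope of norm at most $3\alpha$, and it equals $-A(v)$ on the segment. The segments and the exterior of the ball are at positive distances from each other. So, if the tubes are thin enough, $h_v$ is $9\alpha$-Lipschitz where it has been defined. Kirszbraun's theorem proves the claim.

We now iterate, starting from $A_0+h_{v_0}$. Suppose that $g$ is Lipschitz, $Jg\in\M$ almost everywhere, and $g=A_0$ outside $D(0,1)$. Suppose also that $g$ has finitely many disjoint marked segments in $D(0,1)$. Divide each of them into diameters of open balls. We take these balls so small that they are pairwise disjoint, lie in $D(0,1)$, and lie where $g$ has the affine form attached to the segment. In such a ball $D(p,t)$, for a segment of direction $v$, add $t\,h_v((z-p)/t)$ to $g$. The new map has the same properties, and its marked length is at least $q$ times larger.

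After finitely many steps, the marked length is at least $\ell$. Convolution with an even kernel of sufficiently small support makes the map smooth and keeps its Jacobian in $\M$. It leaves the map unchanged near the marked segments and outside $D(0,2)$. Subtracting $A_0$ gives $h$. \epf

\subsection{Proof of Theorem~\ref{example}}

Let $h_j$ be given by Lemma~\ref{long} with $\ell=8^j$, and let $\Sigma_j$ be the union of its segments. Since $\M$ is bounded, the maps $h_j$ and $Jh_j$ are uniformly bounded. Take a smooth function $\chi:\R\to[0,1]$, supported in $\left]3/4,3/2\right[$ and equal to $1$ on $[1,5/4]$. For $(s,z)\in\R\times\R^7$, put
$$
G(s,z)=A_0z+\sum_{j\ge1}\chi(2^js)\,4^{-j}h_j(4^jz).
$$
The terms of the sum have disjoint supports, which accumulate only at the origin. So $G$ is $C^\infty$ outside the origin. There, its partial Jacobian in $z$ is a convex combination of $A_0$ and an element of $\M$, and its derivative in $s$ is bounded.

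On the support of the $j$th term, we have $\|z\|\le2\cdot4^{-j}$ and $\frac34\,2^{-j}\le s\le\frac32\,2^{-j}$. That term, and its Jacobian applied to $(s,z)$, are therefore both $O(4^{-j})=O(s^2)$. Consequently,
$$
G(s,z)=A_0z+O(s^2),\qquad G(s,z)-JG(s,z)(s,z)=O(s^2).
$$
Thus $G$ is Lipschitz, differentiable and strongly semismooth, including at the origin. The last seven columns of any matrix of $\partial G$ form an element of $\M$, so $G$ is regular everywhere.

Finally, $G^{-1}(0)$ contains the pairwise disjoint sets
$$
\big[2^{-j},\tfrac54\,2^{-j}\big]\times4^{-j}\Sigma_j\qquad(j\ge1).
$$
Each has area at least $\frac14\,2^{-j}\,4^{-j}\,8^j=\frac14$, and they converge to the origin. The zero set therefore has infinite area in every neighbourhood of the origin. \epf

\end{document}
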